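# A seventh-order limit to approximating random least squares by mixtures of ridge regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random least squares regularizes a regression by averaging over Gaussian projections of dimension $k$. It acts as a generalized ridge regression, with a separate random penalty for each singular value. We determine how closely it can be reproduced by nonnegative mixtures of ordinary ridge estimators. Let $v$ equal $k$ minus the trace of the squared hat matrix of the ridge regression with $k$ degrees of freedom. As $v\to\infty$, uniformly over regressor matrices of full row rank, the smallest relative error with $m\le7$ penalties is asymptotic to $v^{-m}$ times an explicit function of the spectrum. Further penalties bring no asymptotic gain, not even in the constant. In particular, for large $v$, random least squares is exactly a ridge mixture if and only if the regressor matrix has at most fourteen distinct singular values. The threshold comes from a sign change in Hankel determinants built from the numbers of maps with one vertex and one face.

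**Keywords:** random projection, ridge regression, lower bound, moment problem, confidence intervals

**JEL codes:** C13, C55

## 1 Introduction

Regressions on large panels of economic indicators often have more coefficients than observations, so least squares must be regularized before it can be used for inference. Ridge regression does this by adding a multiple of the identity to the covariance matrix. Random least squares instead compresses the regressors with a Gaussian matrix and averages the resulting fits. Boot and Nibbering (2017) build confidence intervals on both methods. They show that the second is a generalized form of the first, in which every singular value receives its own random penalty.

This paper asks how far that equivalence can be strengthened. If one distribution of penalties served all singular values, random least squares would be a mixture of ordinary ridge regressions. We compute its distance to such mixtures as an effective dimension $v$ grows. For a well-conditioned design with $n$ observations and projection dimension $k$, $v$ is of order $k(n-k)/n$.

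Earlier work follows two lines. The first studies the averaged estimator directly. Marzetta et al. (2011) show that averaging preserves the sample eigenvectors, and Thanei et al. (2017) compare its risk with that of ridge regression.

The second line approximates the estimator by a single ridge regression. LeJeune et al. (2024) and Bach (2024) prove asymptotic equivalences. Dereziński et al. (2020) and Dereziński and Rebrova (2024) obtain relative error $O(\varrho^{-1/2})$ when the stable rank $\varrho$ is sufficiently large compared with $k$. They also allow sub-Gaussian projections, which we do not. Related error bounds for sample covariance resolvents appear in Cheng and Montanari (2024) and Stark and Dörnemann (2026). In the opposite direction, Liu and Schäfer (2026) approximate ridge regression to high order by signed combinations of large sketches. We know of no earlier lower bound for ridge mixtures.

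We make three contributions, all for Gaussian projections and large $v$. First, for $m\le7$ we find the error of the best mixture of $m$ ridge estimators, including its leading constant. It is $v^{-m}$ times a Chebyshev constant of the spectrum. No bound on the condition number is needed.

Second, we prove that no mixture, however many penalties it uses, is asymptotically better than the best mixture of seven. Exact equality with a mixture holds up to fourteen distinct singular values and fails from fifteen onward.

Third, we transfer the bounds to confidence intervals. The lower bound survives the diagonal scaling of Boot and Nibbering (2017). The upper bound limits what their random least squares intervals can gain over ridge intervals.

The proof shows that high-order divided differences of the shrinkage factors have universal limits. The classical link between rational interpolation, Gaussian quadrature and moment problems then applies (Krein and Nudelman, 1977). We also borrow differentiation along rotations from random matrix theory (Pastur and Vasilchuk, 2000), and the use of Helly's theorem in approximation from Rademacher and Schoenberg (1950).

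Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. Proofs are in the appendices.

## 2 Methods

### 2.1 General framework

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix with columns $X_i$ and the errors have covariance $\sigma^2I$. Write $XX'=O\Lambda O'$, with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. All estimators below have the form

$$\hat\beta=X'Ay,\qquad A=O\operatorname{diag}(g_1,\dots,g_n)O'. \tag{1}$$

After diagonal scaling and a bias correction by an initial estimator, the interval of Boot and Nibbering (2017) for $\beta_i$ is

$$\hat\beta_i^{\rm init}+a_i'(y-X\hat\beta^{\rm init})\ \pm\ z_{\alpha/2}\,\hat\sigma\|a_i\|_2,\qquad a_i=\frac{AX_i}{X_i'AX_i}. \tag{2}$$

We compare different choices of $A$ and make no claim about the coverage of (2).

#### 2.1.1 Random least squares

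Let $R$ be a $p\times k$ matrix of independent standard normal variables, and define

$$\hat\beta^{\rm RLS}=E_R\big[R(R'X'XR+\tau I)^{-1}R'X'y\big]. \tag{3}$$

Random least squares is the case $\tau=0$. We allow any $\tau\ge0$. Appendix A shows that (3) has the form (1), and from now on $g_j$ and $a_i$ refer to this estimator. The generalized ridge representation is

$$g_j=E\big[(\lambda_j+\Gamma_j)^{-1}\big], \tag{4}$$

where the law of the random penalty $\Gamma_j>0$ depends on $j$.

#### 2.1.2 Ridge mixtures

A *ridge mixture* is an estimator $\hat\beta^\nu$ of the form (1) with factors

$$g_j^\nu=\int_{[0,\infty)}\frac{d\nu(t)}{\lambda_j+t},$$

where $\nu$ is a nonnegative measure for which these integrals are finite. The penalty $t=0$ gives the Moore-Penrose pseudoinverse. We leave the total mass of $\nu$ free, since it cancels in (2).

### 2.2 Measuring the approximation error

Let $e^\nu$ be the vector of relative errors $g_j^\nu/g_j-1$. We measure it in any *monotone* seminorm, meaning that $\|e\|\le\|\tilde e\|$ whenever $|e_j|\le|\tilde e_j|$ for all $j$. The maximum norm gives the worst case over responses,

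$$\|e^\nu\|_\infty=\sup_{y\ne0}\frac{\|\hat\beta^\nu-\hat\beta^{\rm RLS}\|_2}{\|\hat\beta^{\rm RLS}\|_2}.$$

The seminorm suited to a single coefficient $\beta_i$ is

$$\|e\|_{(i)}^2=\sum_j\frac{(O'a_i)_j^2}{\|a_i\|_2^2}\,e_j^2. \tag{5}$$

Let $\mathcal E_m$ be the infimum of $\|e^\nu\|$ over measures supported on at most $m$ points. Let $\mathcal E_\infty$ be the infimum over all mixtures.

## 3 Theoretical results

Section 3.1 gives the assumption and notation, and Section 3.2 the main theorem. Section 3.3 explains where the threshold comes from, and Section 3.4 returns to the intervals.

### 3.1 Assumptions

**Assumption 1.** *The matrix $X$ has rank $n$, $k\ge1$, and either $\tau>0$ or $k\le n-2$.*

Define the reference penalty $\gamma>0$, the shrinkage factors $\rho_j$ and the effective dimension $v$ by

$$\rho_j=\frac{\lambda_j}{\lambda_j+\gamma},\qquad \sum_j\rho_j+\frac\tau\gamma=k,\qquad v=k-\sum_j\rho_j^2=\sum_j\rho_j(1-\rho_j)+\frac\tau\gamma.$$

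Besides $v$, the error depends only on the Chebyshev constants

$$C_d=\min\big\{\|(c(\rho_1),\dots,c(\rho_n))\|:\ c\text{ a monic polynomial of degree }d\big\}.$$

In the maximum norm $C_d\le1$, and $C_d=0$ exactly when there are at most $d$ distinct eigenvalues.

### 3.2 Accuracy of ridge mixtures

The main result uses the universal polynomials and constants in Table 1.

**Table 1: Polynomials and error constants**

| $r$ | $P_r(x)$ | $h_r$ |
|---|---|---|
| 1 | $x$ | $1$ |
| 2 | $x^2-1$ | $4$ |
| 3 | $x^3-5x$ | $16$ |
| 4 | $x^4-9x^2+4$ | $160$ |
| 5 | $x^5-19x^3+54x$ | $772$ |
| 6 | $(40x^6-953x^4+3897x^2-772)/40$ | $191191/10$ |
| 7 | $(772x^7-37512x^5+438475x^3-1047331x)/772$ | $-16297373/193$ |

**Theorem 1.** *For every $\eta>0$ there is a $v_0$, depending only on $\eta$, with the following property. Suppose Assumption 1 holds and $v\ge v_0$. Then for every monotone seminorm and every $m\in\{1,2,\dots,\infty\}$,*

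$$(1-\eta)\,\frac{|h_r|\,C_{2r}}{v^{r}}\ \le\ \mathcal E_m\ \le\ (1+\eta)\,\frac{|h_r|\,C_{2r}}{v^{r}},\qquad r=\min(m,7).$$

*The upper bound is met by a mixture with $r$ penalties $\gamma(1-x_a/\sqrt v)$, where the $x_a$ lie within $\eta$ of the zeros of $P_r$.*

Taking the maximum norm and $\eta=1/2$ settles when the representation is exact.

**Corollary 1.** *There is an absolute constant $v_0$ such that, under Assumption 1 and for $v\ge v_0$, the estimator (3) is a ridge mixture if and only if $X$ has at most fourteen distinct singular values. Seven penalties then suffice.*

The lower bound needs both positivity and a condition on $v$. With weights of either sign, $n$ penalties reproduce any spectrum's factors exactly, because Cauchy matrices are nonsingular. For $k=1$ and $\tau=0$,

$$g_j=\int_0^\infty(1+2t\lambda_j)^{-1}\prod_l(1+2t\lambda_l)^{-1/2}\,dt,$$

which is a mixture for every design.

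### 3.3 Divided differences of the shrinkage factors

Put $u_j=1-\rho_j$ and $f(u_j)=(\lambda_j+\gamma)g_j$. This defines a function on the distinct values of $u_j$, since equal eigenvalues have equal factors. Square brackets denote divided differences.

Let $H$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE). It is symmetric, with independent centered normal entries of variance 2 on the diagonal and variance 1 above it. The moment $E\operatorname{tr}H^j$ is a polynomial in $N$. Let $\mu_j$ be its coefficient of $N^1$. The odd $\mu_j$ vanish, and

$$(\mu_0,\mu_2,\dots,\mu_{14})=(1,\ 1,\ 5,\ 41,\ 509,\ 8229,\ 166377,\ 4016613). \tag{6}$$

These numbers count rooted maps with one vertex and one face on all surfaces, orientable or not (Goulden and Jackson, 1997).

**Theorem 2.** *Fix $j\ge0$. As $v\to\infty$,*

$$v^{j/2}f[u_{i_0},\dots,u_{i_j}]\to\mu_j,$$

*uniformly over all $(X,k,\tau)$ satisfying Assumption 1 and all choices of distinct values $u_{i_0},\dots,u_{i_j}$.*

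For a ridge mixture concentrated near $\gamma$, the same divided differences approximate the moments of the standardized penalty. Theorem 2 thus prescribes the moments that a mixing distribution should have. The prescription can be met through order thirteen. At order fourteen it would give the square $P_7^2$ the negative expectation $h_7$.

### 3.4 Confidence intervals

Let $a_i^\nu$ be the vector in (2) for a nonzero mixture $\nu$.

**Corollary 2.** *Suppose Assumption 1 holds and $X_i\ne0$.*

*(i) Let $\|e^\nu\|_\infty\le\epsilon<1$. Use the same initial estimator and the same $\hat\sigma^2\ge\|y-X\hat\beta^{\rm init}\|_2^2/n$ for both methods. Then corresponding endpoints of (2) differ by at most*

$$\frac{2\epsilon}{1-\epsilon}\,(\sqrt n+z_{\alpha/2})\,\hat\sigma\|a_i\|_2 .$$

*(ii) If $v\ge v_0(\eta)$, then every nonzero mixture, even one chosen for this coefficient, satisfies*

$$\|a_i^\nu-a_i\|_2\ \ge\ (1-\eta)\,|h_7|\,C_{14}\,v^{-7}\,\|a_i\|_2,$$

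*where $C_{14}$ is computed in the seminorm (5).*

Part (ii) bounds from below the standard deviation of the difference between the two noise terms, relative to the standard error.

## 4 Examples

This section uses the maximum norm.

### 4.1 Gaussian regressors

**Corollary 3.** *Let $X$ have independent standard normal entries and let $\tau=0$. Suppose $p/n$ has a limit in $(1,\infty]$ and $\min(k,n-k)\to\infty$. With probability tending to one,*

$$\mathcal E_m\asymp\left(\frac{k(n-k)}{n^2p}\right)^{\min(m,7)},$$

*with constants depending only on the limit of $p/n$.*

For $k=\lfloor0.9n\rfloor$, the best single ridge regression has error of order $p^{-1}$, and the best mixture has error of order $p^{-7}$.

The theory of Boot and Nibbering (2017) takes $n-k\asymp\sqrt{n\log p}$. With this choice, $\log p=o(n)$ and the design above, Corollary 2(i) shows that one ridge penalty reproduces all $p$ of their intervals to within $O(\sqrt{\log p}/p)$ standard errors.

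### 4.2 Large stable rank

Let $\tau=0$ and $\varrho=\sum_j\lambda_j/\lambda_{\max}\ge2k$. Then $k=\sum_j\rho_j\ge\varrho\max_j\rho_j$, so $v\ge k/2$ and $C_{2r}\le(k/\varrho)^{2r}$. As $k\to\infty$, Theorem 1 gives

$$\mathcal E_m=O\big((k/\varrho^2)^{\min(m,7)}\big).$$

For Gaussian projections, one ridge regression with optimized penalty and scale therefore already improves on the rate $\varrho^{-1/2}$ cited in the introduction.

### 4.3 The mean of the Moore-Penrose and ridge estimators

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Suppose $\tau>0$ or $p\ge n+2$. Since $X'$ has the law of $\Sigma^{1/2}R$ with $k=n$, the matrix $E[X'(XX'+\tau I)^{-1}X]$ has eigenvalues $\lambda_jg_j$, computed from the spectrum of $\Sigma$. When the corresponding $v$ is large, Theorem 1 gives its distance to mixtures of the matrices $\Sigma(\Sigma+tI)^{-1}$, with the same threshold at seven.

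## 5 Conclusion

For Gaussian projections and large effective dimension, the generalized ridge representation of random least squares can be replaced by a mixture of seven ordinary ridge regressions. The remaining error is asymptotic to $|h_7|C_{14}v^{-7}$, and no mixture asymptotically improves on it.

The result describes the estimator and is not a shortcut for computing it, since the mixture is constructed from exact values of the $g_j$. The proof also gives no numerical value for $v_0$.

## References

Bach, F. (2024). High-dimensional analysis of double descent for linear regression with random projections. *SIAM Journal on Mathematics of Data Science*, 6.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Annals of Probability*, 16.

Boot, T. and Nibbering, D. (2017). Confidence intervals in high-dimensional regression based on regularized pseudoinverses. Working paper of January 31. Later versions: arXiv:1703.03282.

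Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics*, 52.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Dereziński, M. and Rebrova, E. (2024). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 6.

Goulden, I. P. and Jackson, D. M. (1997). Maps in locally orientable surfaces and integrals over real symmetric matrices. *Canadian Journal of Mathematics*, 49.

Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

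Ledoux, M. (2009). A recursion formula for the moments of the Gaussian orthogonal ensemble. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6.

Liu, Y. and Schäfer, F. (2026). Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1.

Marzetta, T. L., Tucci, G. H. and Simon, S. H. (2011). A random matrix-theoretic approach to handling singular covariance estimates. *IEEE Transactions on Information Theory*, 57.

Pastur, L. and Vasilchuk, V. (2000). On the law of addition of random matrices. *Communications in Mathematical Physics*, 214.

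Rademacher, H. and Schoenberg, I. J. (1950). Helly's theorems on convex domains and Tchebycheff's approximation problem. *Canadian Journal of Mathematics*, 2.

Stark, T. and Dörnemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

## A Decomposition of the regressor matrix

This reduction follows Marzetta et al. (2011) and Boot and Nibbering (2017). Write $X=O\Lambda^{1/2}B'$ with $B'B=I_n$. The matrix $Z=B'R$ has independent standard normal rows $z_1',\dots,z_n'$. The remainder $R-BZ$ is centered and independent of $Z$. Hence

$$\hat\beta^{\rm RLS}=B\,E[G]\,\Lambda^{1/2}O'y,\qquad G=Z(Z'\Lambda Z+\tau I)^{-1}Z'.$$

For $\tau=0$ the expectation in (3) exists because $(Z'Z)^{-1}$ is integrable when $k\le n-2$. Changing the signs of rows of $Z$ shows that $E[G]$ is diagonal. This gives (1) with $g_j=EG_{jj}$.

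For an index set $J$, let $Z_J$ contain the rows in $J$, and put

$$W_J=\tau I+\sum_{l\notin J}\lambda_lz_lz_l',\qquad Q_J=Z_JW_J^{-1}Z_J'.$$

The Woodbury identity gives

$$G_{JJ}=(\Lambda_J+Q_J^{-1})^{-1}. \tag{7}$$

The case $J=\{j\}$ is (4). The inverses exist almost surely for any fixed $|J|$ and large $v$, because $k\ge v$ and, when $\tau=0$, $n-k\ge v$.

**Conventions.** Limits below are taken along an arbitrary sequence of problems with $v\to\infty$. Index sets, seminorms and mixtures may vary along the sequence, so all conclusions are uniform. Dividing the $\lambda_j$ and all penalties by $\gamma$, we assume $\gamma=1$. Convergence *in moments* means convergence in distribution with each absolute moment eventually bounded. It implies convergence of the expectations of polynomials.

## B Auxiliary lemmas

**Lemma 1 (Ledoux, 2009).** *The GOE moments $b_j=E\operatorname{tr}H^{2j}$ satisfy, for $j\ge4$,*

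$$\begin{aligned}(j+1)b_j={}&(4j-1)(2N-1)b_{j-1}+(2j-3)(10j^2-9j-8N^2+8N)b_{j-2}\\&-5(2j-3)(2j-4)(2j-5)(2N-1)b_{j-3}\\&-2(2j-3)(2j-4)(2j-5)(2j-6)(2j-7)b_{j-4},\end{aligned}$$

*with $b_0=N$, $b_1=N^2+N$, $b_2=2N^3+5N^2+5N$ and $b_3=5N^4+22N^3+52N^2+41N$.*

Dividing by $N$ and setting $N=0$ gives (6). Let $L$ be the linear functional on polynomials with $L(x^j)=\mu_j$, and put $P_0=h_0=1$.

**Lemma 2.** *The polynomials $P_0,\dots,P_7$ are orthogonal for $L$, with $L(P_r^2)=h_r$. For $1\le r\le7$, the zeros $x_1^*,\dots,x_r^*$ of $P_r$ are real and simple. There are weights $w_a^*>0$ with*

$$\sum_aw_a^*(x_a^*)^j=\mu_j\quad(j<2r),\qquad \sum_aw_a^*(x_a^*)^{2r}=\mu_{2r}-h_r.$$

*Proof.* Table 1 results from (6) and the recurrence $P_{r+1}=xP_r-(h_r/h_{r-1})P_{r-1}$, with $h_r=L(x^rP_r)$. The decisive entry is

$$772\,h_7=772\cdot4016613-37512\cdot166377+438475\cdot8229-1047331\cdot509=-65189492.$$

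For $r\le7$, the numbers $h_0,\dots,h_{r-1}$ are positive. Thus $P_r$ is the characteristic polynomial of a real symmetric tridiagonal matrix with nonzero off-diagonal entries, and its zeros are real and simple.

Let $\ell_a$ be the Lagrange polynomials of these zeros and put $w_a^*=L(\ell_a)$. Division by $P_r$ shows that this rule agrees with $L$ through degree $2r-1$. In particular $w_a^*=L(\ell_a^2)>0$, since $\ell_a$ has degree $r-1$. Applying the rule to $x^{2r}-P_r^2$ gives the last identity. ∎

**Lemma 3.** *Let $\mathcal S\subset\mathbb R$ be finite with more than $d$ points.*

*(i) If a function $e$ on $\mathcal S$ has $|e[S]|\ge a>0$ for every subset $S$ of size $d+1$, then some monic polynomial $c$ of degree $d$ satisfies $a|c|\le|e|$ on $\mathcal S$.*

*(ii) If $c$ is monic of degree $d$ with real zeros, there are distinct $s_0,\dots,s_{d-1}\in\mathcal S$ with $\prod_i|s-s_i|\le2^d|c(s)|$ for all $s\in\mathcal S$.*

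*Proof.* (i) Each constraint $a|c(s)|\le|e(s)|$ defines a convex set in the $d$-dimensional affine space of monic polynomials. The constraints at the points of $S$ are met by the interpolating polynomial of $e$ on $S$, divided by its leading coefficient $e[S]$. Helly's theorem gives a common solution.

(ii) Take the zeros $\zeta_i$ of $c$ in turn, and let $s_i$ be the nearest point of $\mathcal S$ not yet used. If $s$ is never used, then $|s_i-\zeta_i|\le|s-\zeta_i|$, so $|s-s_i|\le2|s-\zeta_i|$. If $s$ is used, the product vanishes. ∎

**Lemma 4.** *Fix $d$. Let $\tilde\lambda_1,\dots,\tilde\lambda_n\ge0$ differ from $\lambda_1,\dots,\lambda_n$ in at most $d$ places. Put $W=\tau I+\sum_l\tilde\lambda_lz_lz_l'$ and $q=z'W^{-1}z$, where $z\sim N(0,I_k)$ is independent of the $z_l$. Then $\sqrt v(q-1)$ and $\sqrt v(1/q-1)$ each converge in moments to $N(0,2)$.*

*Proof.* Let $\phi$ be continuously differentiable with compact support in $(0,\infty)$. Fix $l$ with $\tilde\lambda_l>0$, and put $\alpha_l=z_l'W^{-1}z_l$ and $b_l=z'W^{-1}z_l$. Rotating the pair $(z,z_l)$, with velocities $\dot z=z_l$ and $\dot z_l=-z$, preserves its law. Along this rotation,

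$$\dot q=2b_l(1+\tilde\lambda_lq),\qquad \dot b_l=\alpha_l(1+\tilde\lambda_lq)-q+\tilde\lambda_lb_l^2.$$

For large $v$, $W$ is almost surely invertible even without its $l$th term. Moreover $\alpha_l\le1/\tilde\lambda_l$ and $b_l^2\le q\alpha_l$. The derivative of $b_l\phi(q)/(1+\tilde\lambda_lq)$ is therefore bounded and has mean zero:

$$E\left[\phi(q)\left(\alpha_l-\frac{q+\tilde\lambda_lb_l^2}{1+\tilde\lambda_lq}\right)+2\phi'(q)b_l^2\right]=0. \tag{8}$$

If $\tau>0$, Gaussian integration by parts in $z$ also gives

$$E\big[\phi(q)(\operatorname{tr}W^{-1}-q)+2\phi'(q)z'W^{-2}z\big]=0. \tag{9}$$

Multiply (8) by $\tilde\lambda_l$, sum over $l$, and add $\tau$ times (9). We have

$$\sum_l\tilde\lambda_l\alpha_l+\tau\operatorname{tr}W^{-1}=k,\qquad \sum_l\tilde\lambda_lb_l^2+\tau z'W^{-2}z=q.$$

The second identity implies $0\le\sum_l\tilde\lambda_l^2b_l^2/(1+\tilde\lambda_lq)\le1$. With $\xi=\log q$, we obtain

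$$E\big[\phi(q)\{k-\psi(\xi)+\theta(\xi)\}+2q\phi'(q)\big]=0,\qquad \psi(\xi)=\tau e^\xi+\sum_l\frac{\lambda_le^\xi}{1+\lambda_le^\xi}. \tag{10}$$

Here $\theta(\xi)$ is the conditional mean of the remaining terms, and $|\theta|\le d+1$.

Equation (10) is the weak form of a linear differential equation for the density of $\xi$. That density is thus proportional to

$$\exp\Big\{-\tfrac12\int_0^\xi(\psi(s)-k-\theta(s))\,ds\Big\}.$$

Now $\psi(0)=k$, $\psi'(0)=v$ and $|\psi''|\le\psi'$, so

$$ve^{-|\xi|}\le\psi'(\xi)\le ve^{|\xi|}. \tag{11}$$

In terms of $x=\sqrt v\,\xi$, the exponent tends to $-x^2/4$ pointwise. By (11) it is at most

$$-\tfrac16\min(x^2,\sqrt v|x|)+(d+1)|x|/\sqrt v,$$

which for large $v$ is at most a constant minus $2|x|$. By dominated convergence, $x$ tends in law to $N(0,2)$ and $Ee^{|x|}$ stays bounded. The claim follows from $\sqrt v|e^{\pm\xi}-1|\le|x|e^{|x|/\sqrt v}$. ∎

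**Lemma 5.** *Let $|J|=d$ be fixed and $T=Q_J^{-1}-I$. For $u\in(0,1)^d$, put $U=\operatorname{diag}(u)$ and $K=T(I+UT)^{-1}$. Along any sequence of such $u$, $\sqrt vK$ converges in moments to the $d\times d$ GOE.*

*Proof.* Write $W=W_J$ and $Q=Q_J$. We first treat $\sqrt v(Q-I)$. Put

$$B_1=\sqrt v(\operatorname{tr}W^{-1}-1),\qquad B_2=v\operatorname{tr}W^{-2},\qquad B_4=v^2\operatorname{tr}W^{-4}.$$

Given $W$, the variable $Y=\sqrt v(Q_{11}-1)$ has mean $B_1$, variance $2B_2$ and fourth central moment $12B_2^2+48B_4$. By Lemma 4,

$$EB_1\to0,\qquad EB_1^2+2EB_2\to2. \tag{12}$$

To separate the last two terms, let $\epsilon=v^{-1/2}$ and $\delta=e^\epsilon\{k-\psi(-\epsilon)\}$. By (11), $\delta\sim\sqrt v$. The problem with $\tau+\delta$ in place of $\tau$ has reference penalty $e^\epsilon$ and effective dimension $\psi'(-\epsilon)+\delta e^{-\epsilon}\sim v$. Lemma 4, applied to that problem after rescaling, gives $E\operatorname{tr}(W+\delta I)^{-1}=e^{-\epsilon}+o(\epsilon)$. Therefore

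$$\delta\,E\operatorname{tr}W^{-2}\ge E\operatorname{tr}W^{-1}-E\operatorname{tr}(W+\delta I)^{-1}=\epsilon+o(\epsilon).$$

So $\liminf EB_2\ge1$, and (12) yields $EB_2\to1$ and $EB_1^2\to0$.

By Jensen's inequality, each moment of $B_1$ is eventually bounded. Hence $E(Y-B_1)^4\to12$, which means that $12\operatorname{Var}B_2+48EB_4\to0$. Thus $B_2\to1$ and $B_4\to0$ in probability.

Given $W$, the matrix $\sqrt v(Q-I)$ has the law of $B_1I+\sum_a\omega_a(y_ay_a'-I)$. Here the $\omega_a$ are the eigenvalues of $\sqrt vW^{-1}$ and the $y_a$ are independent $N(0,I_d)$ vectors. Each $y_ay_a'-I$ has the covariance of the GOE, while $\sum\omega_a^2=B_2$ and $\sum\omega_a^4=B_4$. Lyapunov's theorem gives convergence in law to the GOE. Moments are bounded by polarization, since $w'Qw$ has the law of $Q_{11}$ for each unit vector $w$.

Next, $\sqrt vK=-\sqrt v(Q-I)+o_P(1)$, and the GOE law is symmetric. It remains to bound the moments of $\sqrt vK$. The matrix $K$ is symmetric and defined on $(0,1]^d$, because $U^{-1}+T$ is positive definite there. It satisfies

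$$\partial K/\partial u_a=-KE_aK,$$

where $E_a$ projects on coordinate $a$. At $U=I$ it equals $I-Q$. So $K-(I-Q)$ is positive semidefinite and its norm is at most its trace. It therefore suffices to bound the diagonal of $K$.

Replace $\lambda_a$ by $1/u_a-1$ for $a\in J$, which does not change $Q$. For this modified spectrum, (7) reads

$$G_{JJ}=(I+UT)^{-1}U=U-UKU. \tag{13}$$

Applying (7) to the single index $a$ gives $G_{aa}=u_a/(1+u_at_a)$, where $t_a=1/q_a-1$ and $q_a$ is covered by Lemma 4. Thus $K_{aa}=t_a/(1+u_at_a)$ lies between $1-q_a$ and $1/q_a-1$. Lemma 4 bounds the moments of $\sqrt vK_{aa}$. ∎

## C Proofs

### C.1 Proof of Theorem 2

Relabel the chosen indices as $J=\{1,\dots,d\}$, where $d=j+1$. Let $H$ be a $d\times d$ GOE matrix. For variable $u\in(0,1)^d$, define

$$F_a(u)=E[(I+UT)^{-1}]_{aa},\qquad F_a^*(u)=(-1)^jE[(UH)^j]_{aa},\qquad \Phi_a=v^{j/2}F_a-F_a^*.$$

By (13), $F_a$ equals $f(u_a)$ at the actual values of $u$. Write $|\Phi|_i$ for the supremum over the cube of the absolute values of all partial derivatives of order $i$.

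**Derivatives.** A partial derivative of $(I+UT)^{-1}$ in the coordinates $a_1,\dots,a_j$ equals

$$(-1)^j\sum_\pi(I-UK)E_{a_{\pi(1)}}K\cdots E_{a_{\pi(j)}}K,$$

where the sum runs over permutations of $1,\dots,j$. We may differentiate under the expectation: by (13) and $0\preceq G_{JJ}\preceq(U^{-1}-I)^{-1}$, the matrix $K$ is deterministically bounded on compact subsets of the cube.

The same derivative of $(-1)^j(UH)^j$ is this expression with the factor $I-UK$ removed and each remaining $K$ replaced by $H$. Lemma 5 therefore gives $|\Phi_1|_j\to0$.

**Divided differences.** For distinct coordinates, let $\Phi^{(a)}(u)$ be the divided difference of the values $\Phi_1(u),\dots,\Phi_a(u)$ at the points $u_1,\dots,u_a$. Permuting the coordinates of $u$ permutes the $\Phi_a$, because the laws of $T$ and $H$ are invariant under permutations. If $\pi_a$ exchanges coordinates $a$ and $a+1$, it follows that

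$$\Phi^{(a+1)}(u)=\frac{\Phi^{(a)}(u)-\Phi^{(a)}(\pi_au)}{u_a-u_{a+1}}=\int_0^1\big[(\partial_a-\partial_{a+1})\Phi^{(a)}\big]\big(tu+(1-t)\pi_au\big)\,dt.$$

By induction, each $\Phi^{(a)}$ extends smoothly to the cube and $|\Phi^{(a+1)}|_i\le2|\Phi^{(a)}|_{i+1}$. Hence $|\Phi^{(d)}|_0\le2^j|\Phi_1|_j\to0$, however close the points are.

**The limit.** It remains to compute the divided difference of the values $F_a^*(u)$. It is zero for odd $j$ and one for $j=0$. For even $j\ge2$, apply Wick's formula with $EH_{ab}H_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Each resulting term partitions the $j$ cyclically arranged indices into classes that are forced to be equal. It contributes

$$u_a^{\ell_0}\prod_{i\ge1}\operatorname{tr}U^{\ell_i},$$

where $\ell_0$ is the size of the class of the fixed index $a$, and the $\ell_i$ are the other class sizes.

Thus $F_a^*(u)$ is the value at $u_a$ of a polynomial of degree at most $j$ whose coefficients do not depend on $a$. Its divided difference of order $j$ is its coefficient of degree $j$, which is the number of terms with a single class. In $E\operatorname{tr}H^j$ for dimension $N$, each term contributes $N$ to the power of its number of classes. The number of single-class terms is therefore $\mu_j$. ∎

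### C.2 Proof of Theorem 1

Regard $f$ as a function on $\mathcal S=\{u_j/\sqrt v\}\subset(0,v^{-1/2})$, and write $s_0,s_1,\dots$ for distinct points of $\mathcal S$. Theorem 2 becomes

$$f[s_0,\dots,s_j]\to\mu_j. \tag{14}$$

Parametrize penalties as $t=1-x/\sqrt v$. For a mixture, the normalized factors $(\lambda_j+1)g_j^\nu$ are the values of

$$f^\nu(s)=\int\frac{d\nu}{1-sx},\qquad\text{and}\qquad f^\nu[s_0,\dots,s_j]=\int\frac{x^j\,d\nu}{\prod_{i\le j}(1-s_ix)}. \tag{15}$$

All denominators are positive for $t\ge0$. Since $f\to1$ uniformly, $\|e^\nu\|=(1+o(1))\|f^\nu-f\|$. The smallest seminorm of a monic polynomial of degree $2r$ in $s$ is $C_{2r}v^{-r}$.

**Lower bound.** We may assume $|\mathcal S|>2r$, since otherwise $C_{2r}=0$. Let $P$ be monic of degree $r$, let $|P|$ be the Euclidean norm of its coefficients, and put $\tilde P(s)=s^rP(1/s)$. For any $S=\{s_0,\dots,s_{2r}\}$, partial fractions in $x$ give

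$$\sum_i\frac{\tilde P(s_i)^2}{(1-s_ix)\prod_{l\ne i}(s_i-s_l)}=\frac{P(x)^2}{\prod_i(1-s_ix)}.$$

Integrating against $\nu$,

$$(\tilde P^2f^\nu)[S]=\int\frac{P(x)^2\,d\nu}{\prod_i(1-s_ix)}\ \ge0. \tag{16}$$

On the other hand, the Leibniz rule and (14) give

$$(\tilde P^2f)[S]=\sum_{j=0}^{2r}f[s_0,\dots,s_j]\;\tilde P^2[s_j,\dots,s_{2r}]=L(P^2)+o(|P|^2). \tag{17}$$

Indeed, all points tend to zero, so the second factor is the coefficient of $x^j$ in $P^2$ up to $o(|P|^2)$. Likewise $\tilde P^2\le1+o(|P|^2)$ on $\mathcal S$. These estimates are uniform in $P$ and $S$.

Suppose $m\ge7$ and take $P=P_7$. Since $L(P_7^2)=h_7<0$, equations (16) and (17) show that every mixture satisfies

$$\big(\tilde P^2(f^\nu-f)\big)[S]\ge|h_7|-o(1)\qquad\text{for all }S.$$

Lemma 3(i) and monotonicity of the seminorm give $\|f^\nu-f\|\ge(|h_7|-o(1))C_{14}v^{-7}$.

Suppose $m=r\le6$. Choose $P$ to vanish on the support of $\nu$, so that (16) is zero. Put $M=L(P^2)$. Since $h_0,\dots,h_6$ are positive, $M\ge h_r$ and $|P|^2=O(M)$. The same argument gives

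$$\|f^\nu-f\|\ge\frac{(1-o(1))M}{1+o(1)M}\,C_{2r}v^{-r}\ge(h_r-o(1))\,C_{2r}v^{-r}.$$

The last step uses that the fraction increases in $M$, with the $o(1)$ terms taken nonnegative and independent of $P$.

**Upper bound.** First let $|\mathcal S|>2r$. Choose a monic polynomial $c$ of degree $2r$ with $\|c\|=C_{2r}v^{-r}$. Its zeros can be taken in $[0,v^{-1/2}]$, since projecting them onto that interval cannot increase $|c|$ on $\mathcal S$. Its divided differences of order below $2r$ then tend to zero.

Choose $s_0,\dots,s_{2r-1}$ by Lemma 3(ii), and consider the equations

$$\sum_{a=1}^r\frac{w_ax_a^j}{\prod_{i\le j}(1-s_ix_a)}=(f-h_rc)[s_0,\dots,s_j],\qquad 0\le j<2r. \tag{18}$$

The points $s_i$ tend to zero and the right-hand sides tend to $\mu_j$. The limiting system has the solution $(w^*,x^*)$ of Lemma 2. Its Jacobian is a confluent Vandermonde matrix at distinct points, with half of its columns multiplied by the positive numbers $w_a^*$. It is therefore nonsingular.

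By the implicit function theorem, (18) has a solution tending to $(w^*,x^*)$. For large $v$, its weights and its penalties $1-x_a/\sqrt v$ are positive, so it defines a mixture $\nu$.

By (15) and (18), the function $e=f-h_rc-f^\nu$ vanishes at $s_0,\dots,s_{2r-1}$. At every other $s\in\mathcal S$, equations (14) and (15) and Lemma 2 give

$$e[s_0,\dots,s_{2r-1},s]\to\mu_{2r}-h_r-(\mu_{2r}-h_r)=0.$$

Newton's interpolation formula and Lemma 3(ii) now give

$$|e(s)|\le o(1)\prod_i|s-s_i|\le o(1)\,|c(s)|.$$

Thus $|f^\nu-f|\le(|h_r|+o(1))|c|$ on $\mathcal S$, which proves the bound.

If $|\mathcal S|\le2r$, use all points of $\mathcal S$ in (18) and omit $c$. For the remaining equations, set $s_j=0$ and take $\mu_j$ as the right-hand side. The same argument produces a mixture with $f^\nu=f$ on $\mathcal S$. ∎

### C.3 Proof of Corollary 2

Let $A^\nu$ be the matrix in (1) for the mixture, and put $b=X_i'A^\nu X_i/X_i'AX_i$. Then

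$$(O'a_i^\nu)_j=\frac{1+e_j^\nu}{b}\,(O'a_i)_j.$$

In case (i), $|b-1|\le\epsilon$, so $\|a_i^\nu-a_i\|_2\le2\epsilon\|a_i\|_2/(1-\epsilon)$. The Cauchy-Schwarz inequality bounds the change in the center of (2), and the triangle inequality bounds the change in its half-width.

For (ii), the same display shows that $\|a_i^\nu-a_i\|_2/\|a_i\|_2=\|e^{\nu/b}\|_{(i)}$. Since $\nu/b$ is also a mixture, Theorem 1 applies. ∎

### C.4 Proof of Corollary 3

All singular values of $X$ lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). The empirical distribution of $(\lambda_j-p)/\sqrt{np}$ converges in probability to a law with a density. This is a rescaled Marchenko-Pastur law when $p/n$ has a finite limit above one, and the semicircle law when $p/n\to\infty$ (Marchenko and Pastur, 1967; Bai and Yin, 1988).

With probability tending to one, therefore, all $\lambda_j$ are of order $p$, their range is $O(\sqrt{np})$, and fifteen of them are separated by a constant multiple of $\sqrt{np}$.

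On this event $\rho_j\asymp k/n$ and $1-\rho_j\asymp(n-k)/n$, because each family has bounded ratios and a known sum. So $v\asymp k(n-k)/n\to\infty$. Moreover,

$$\rho_i-\rho_j=\rho_i(1-\rho_j)\frac{\lambda_i-\lambda_j}{\lambda_i}.$$

Put $\Delta=k(n-k)n^{-2}\sqrt{n/p}$. The $\rho_j$ have range $O(\Delta)$, and fifteen of them are separated by a constant multiple of $\Delta$. The first fact gives $C_{2r}=O(\Delta^{2r})$. The second gives the matching lower bound for $r\le7$, because a monic polynomial of degree $2r$ has divided difference one on any $2r+1$ points. Since $\Delta^2/v\asymp k(n-k)/(n^2p)$, Theorem 1 completes the proof. ∎
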